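# A SHORT PROOF FOR COMPETITIVE FAIR SCHEDULING WITH PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-augmented schedulers act on predicted job sizes, and their guarantees depend on the prediction error. For max-stretch on a single machine, Zhao et al. (2025) prove that Relaxed-Greedy (RG) is $\sqrt3\cdot\eta^3\cdot\sqrt P$-competitive, where $\eta$ is the multiplicative prediction error and $P$ is the largest ratio of two job sizes. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constant. The proof has one lemma, which counts the work done in one time interval. The lemma also replaces a factor 3 in the original analysis by 2, so moving the threshold of RG lowers the constant to $\sqrt2$. The argument extends to the adaptive, predictive, and trade-off variants of RG. Finally, we show that the bound for RG is exact when $P$ is large enough relative to $\eta$.

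## 1 INTRODUCTION

An online scheduler seldom knows how long a job will take, but it often has an estimate. The learning-augmented framework asks what can be guaranteed from such estimates, and how the guarantee deteriorates when they are wrong.

We study this question for fairness. The *stretch* of a job is its time in the system divided by its size, and the *max-stretch* of a schedule is the largest stretch of any job. Zhao et al. (2025) introduced Relaxed-Greedy for this objective. It labels each job short or long according to its prediction, gives each label one nominal size, and runs the job whose age is largest relative to its nominal size. Their main result (Theorem 4.3 there) is a competitive ratio of $\sqrt3\cdot\eta^3\cdot\sqrt P$.

Their analysis is more involved than the algorithm. It introduces an optimal schedule for the nominal sizes and realizes it by Earliest Deadline First (EDF). It then defines time-dependent sets of predecessors and followers, and a four-condition relation of one job delaying another. Separate arguments for long and short jobs bound how far these delays leave RG behind EDF. We ask: *can RG be compared with the offline schedule directly?* Two pieces of terminology are needed to state the answer.

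**Prediction errors.** Job $J_j$ has size $p_j^*>0$ and prediction $p_j>0$. The error $\eta\ge1$ is the least number with $p_j^*/\eta\le p_j\le\eta\, p_j^*$ for all $j$. We write $p^*_{\min},p^*_{\max}$ for the extreme sizes, $p_{\min},p_{\max}$ for the extreme predictions, and $P=p^*_{\max}/p^*_{\min}$. Some variants receive separate estimates $p^e_{\min}$ and $p^e_{\max}$ of the extreme sizes. Their errors, defined in the same way, are $\lambda$ and $\varphi$.

**Competitive framework.** An algorithm is $c$-competitive if, on every instance, its max-stretch is at most $c$ times that of every offline schedule.

### CONTRIBUTIONS

1. **A one-lemma proof:** We prove the $\sqrt3\cdot\eta^3\cdot\sqrt P$ ratio from a single inequality that serves both long and short jobs. The auxiliary optimum, EDF, and the delay relation are not needed. The complete proof is Appendix A, and it relies on no outside result.

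2. **Smaller constants for the whole family:** The lemma bounds short jobs with a factor 2 in place of 3. With an adjusted threshold, this lowers the constant $\sqrt3$ to $\sqrt2$ for RG and its variants.

3. **An exact ratio:** For $P\ge3\eta^2$, the bound $\sqrt3\cdot\eta^3\cdot\sqrt P$ for the original algorithm cannot be improved. This result is independent of the proof of the upper bound.

Several ingredients come from earlier work. The algorithms, and the arithmetic that converts nominal sizes to true sizes, are due to Zhao et al. (2025). They credit the two-class greedy rule to Bender et al. (2002). Counting work in a maximal interval is a standard technique, and our interval is the one Chekuri and Moseley (2008, Theorem 2.3) use for a static priority rule with extra speed. Our factor 2 arises much as in the analysis of FIFO for broadcast scheduling by Chekuri et al. (2009, Section 2). What we add is a way to apply this count to the changing priorities of RG at unit speed: we compare priorities at a single completion time, and let the bound for long jobs control the backlog of short ones.

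## 2 PRELIMINARIES

**Problem definition.** Jobs $J_1,\dots,J_n$ are processed preemptively on one unit-speed machine. The scheduler learns of $J_j$ and its prediction at the release time $r_j$. If $J_j$ completes at $C_j$, it is *active* during $[r_j,C_j)$ and has stretch $S_j=(C_j-r_j)/p_j^*$. The goal is to minimize $\max_j S_j$. The algorithms below switch jobs finitely often, and statements about the running job ignore the switching instants.

**Related work.** With known sizes, Bender et al. (1998; 2002) give $O(\sqrt P)$-competitive algorithms, and Bender et al. (1998) prove an $\Omega(P^{1/3})$ lower bound. Chekuri and Moseley (2008) prove an $\Omega(P^{0.4})$ lower bound when $P$ is not known in advance. Chekuri et al. (2009) study the greedy rule with unrestricted nominal sizes. They show that it is not constant-competitive for maximum weighted response time at any constant speed, so some restriction such as two classes is necessary. Predicted sizes have mostly been studied for min-sum objectives, including total completion time (Purohit et al., 2018; Benomar and Perchet, 2026) and total response time (Azar et al., 2021). The only earlier proof of the max-stretch theorem with predictions that we know of is in Appendix C of Zhao et al. (2025).

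## 3 ONLINE SCHEDULING WITH PREDICTIONS

We first explain the idea, then state the results for RG and its variants. Appendices A and B contain the proofs for Sections 3.2 and 3.3.

### 3.1 PROOF OVERVIEW

The priority of a job is a linear function of time. We regard it as a whole line, continuing before the job's release and after its completion. Suppose that the offline schedule completes every job by the time its line reaches height $F$.

Fix $J_j$, and go back from $C_j$ for as long as RG runs jobs whose lines are at least as steep as that of $J_j$. Each of these lines was on or above that of $J_j$ when its job ran, so it still is at time $C_j$. The offline schedule must also process all these jobs. Its only advantage is a head start, since some of them may have been released before the interval began.

If $J_j$ is long, the interval goes back to the start of a busy period. There is no head start, and we obtain the bound $F$. If $J_j$ is short, any head start is time that a short job had already waited while RG still preferred a long one. The bound for long jobs limits this wait, and we obtain $2F$.

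### 3.2 RELAXED-GREEDY

**Definition 3.1** (Relaxed-Stretch and Greedy Schedules). Given nominal sizes $w_j>0$, the *relaxed-stretch* of $J_j$ is
$$\widetilde S_j(t)=\frac{t-r_j}{w_j}\qquad\text{for all real }t.$$
A schedule is *greedy* if, whenever some job is active, it runs an active job of largest relaxed-stretch. Ties are broken by any fixed order of the jobs.

**Definition 3.2** (Short and Long Jobs). Given $0<\alpha<\beta$, a job with $p_j\le\alpha$ is *short* and has $w_j=\alpha$. Every other job is *long* and has $w_j=\beta$.

Algorithm RG is given $p_{\min}$ and $p_{\max}$ in advance. It produces the greedy schedule for
$$\alpha=\frac{\sqrt{p_{\min}\cdot p_{\max}}}{\mu},\qquad \beta=p_{\max}.$$
Zhao et al. (2025) take $\mu=\sqrt3$. Leaving $\mu$ as a parameter does not lengthen the proof.

**Theorem 3.3** (The $O(\eta^3\sqrt P)$ Competitive Ratio). *For every $\mu\ge\sqrt2$, RG is $\mu\cdot\eta^3\cdot\sqrt P$-competitive.*

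*Remark* 3.4. The case $\mu=\sqrt3$ is exactly Theorem 4.3 of Zhao et al. (2025). The choice $\mu=\sqrt2$ improves its constant.

### 3.3 VARIANTS OF RELAXED-GREEDY

Zhao et al. (2025) define three variants, which differ from RG only in their nominal sizes.

- *Adaptive Relaxed-Greedy* (ARG) uses $p_{\max,t}=\max_{r_j\le t}p_j$ and sets $\alpha_t=\sqrt{p^e_{\min}\cdot p_{\max,t}}/\mu$ and $\beta_t=\max\{p_{\max,t},\alpha_t\}$. Job $J_j$ receives its label and nominal size once, from $\alpha_{r_j}$ and $\beta_{r_j}$.
- *Predictive Relaxed-Greedy* (PRG) sets $\alpha=\sqrt{p^e_{\min}\cdot p^e_{\max}}/\mu$ and $\beta=p^e_{\max}$, with $\mu$ large enough that $\alpha<\beta$.
- The trade-off algorithm $\mathsf{RG}^x$, for $0\le x\le\frac12$, sets $\alpha=p_{\min}^x\cdot p_{\max}^{1-x}/\mu$ and $\beta=p_{\max}$.

**Theorem 3.5** (Competitive Ratios of the Variants). *Let $\mu\ge\sqrt2$. Then:*

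1. *ARG is $\mu\cdot\lambda^{0.5}\cdot\eta^{2.5}\cdot\sqrt P$-competitive.*
2. *PRG is $\mu\cdot\lambda^{0.5}\cdot\varphi^{0.5}\cdot\eta\cdot\max\{\eta,\varphi\}\cdot\sqrt P$-competitive.*
3. *$\mathsf{RG}^x$ is $\mu\cdot\eta^{2+2x}\cdot P^{1-x}$-competitive.*

*Remark* 3.6. The original algorithms all have $\mu\ge\sqrt3$, so this contains Theorems 4.10, 4.14, and 5.1 of Zhao et al. (2025).

## 4 TIGHTNESS OF THE COMPETITIVE RATIO

The bound of Theorem 3.3 is approached when a job just above the threshold waits behind a backlog of underestimated short jobs. Appendix C gives the construction.

**Theorem 4.1** (Exact Ratio of RG). *Let $\mu\ge\sqrt2$, $\eta\ge1$, and $P\ge\mu^2\eta^2$. Over instances with error $\eta$ and size ratio $P$, the competitive ratio of RG is exactly $\mu\cdot\eta^3\cdot\sqrt P$.*

## 5 CONCLUSION

The competitive ratio of Relaxed-Greedy follows from one count of work and one comparison of lines. The same argument covers its variants and allows a smaller constant.

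Theorem 4.1 shows that the cubic dependence on $\eta$ belongs to the algorithm itself. It does not settle the question of Zhao et al. (2025) of whether another algorithm can achieve a better dependence.

## A MISSING PROOFS FOR SECTION 3.2

Fix any offline schedule, with completion times $C_j^*$ and max-stretch $S^*$. The symbols $C_j$ and $S_j$ refer to the greedy schedule.

**Lemma A.1** (Two-Class Bound). *Suppose $\widetilde S_j(C_j^*)\le F$ for every job. Then $\widetilde S_j(C_j)\le F$ for every long job and $\widetilde S_j(C_j)\le2F$ for every short job.*

*Proof.* Fix $J_j$. Let $(a,C_j)$ be the longest interval ending at $C_j$ throughout which the greedy schedule is busy with jobs of nominal size at most $w_j$. Among the jobs run in this interval, let $J_i$ be the first to be released and $J_k$ the last to be completed offline. These jobs have total size at least $C_j-a$, so
$$C_j-a\le C_k^*-r_i.$$

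At a time $t<C_j$ when the greedy schedule runs $J_k$, we have $\widetilde S_j(t)\le\widetilde S_k(t)$. This is the greedy rule if $t\ge r_j$, and otherwise $\widetilde S_j(t)<0\le\widetilde S_k(t)$. Since $w_k\le w_j$, the inequality persists at all later times. Therefore
$$\widetilde S_j(C_j)\;\le\;\widetilde S_k(C_j)\;\le\;\widetilde S_k(C_k^*+a-r_i)\;\le\;F+\frac{a-r_i}{w_k}.\tag{1}$$

If $r_i\ge a$, then (1) gives $\widetilde S_j(C_j)\le F$. Otherwise $J_i$ is active just before $a$, so some job $J_h$ runs just before $a$, and $w_h>w_j$ by the maximality of the interval. This cannot happen if $J_j$ is long, which proves the claim for long jobs.

In the remaining case, $J_h$ is long and $J_j,J_i,J_k$ are short. The greedy rule just before $a$, followed by the claim for the long job $J_h$, gives
$$\frac{a-r_i}{w_k}=\widetilde S_i(a)\le\widetilde S_h(a)\le\widetilde S_h(C_h)\le F.\tag{2}$$
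So (1) gives $\widetilde S_j(C_j)\le2F$. $\square$

**Theorem A.2** (Theorem 3.3 Restated). *For every $\mu\ge\sqrt2$, RG is $\mu\cdot\eta^3\cdot\sqrt P$-competitive.*

*Proof for Theorem 3.3.* Every job has $p_j^*\le\eta\, p_j\le\eta\, w_j$, so Lemma A.1 applies with $F=\eta\, S^*$. A long job has size greater than $\alpha/\eta$, and a short job has size at least $p^*_{\min}$. Hence
$$S_j\le F\cdot\eta\cdot\frac{\beta}{\alpha}\quad\text{if $J_j$ is long},\qquad S_j\le 2F\cdot\frac{\alpha}{p^*_{\min}}\quad\text{if $J_j$ is short}.\tag{3}$$
From $p_{\max}\le\eta\, p^*_{\max}$ and $p^*_{\min}/\eta\le p_{\min}\le\eta\, p^*_{\min}$, we get
$$\frac\beta\alpha=\mu\sqrt{\frac{p_{\max}}{p_{\min}}}\le\mu\,\eta\sqrt P,\qquad \frac{\alpha}{p^*_{\min}}=\frac{\sqrt{p_{\min}\cdot p_{\max}}}{\mu\, p^*_{\min}}\le\frac{\eta\sqrt P}{\mu}.$$
Thus long jobs have stretch at most $\mu\,\eta^3\sqrt P\cdot S^*$, and short jobs at most $\frac2\mu\,\eta^2\sqrt P\cdot S^*$. The second bound is at most the first, because $\mu\ge\sqrt2$ and $\eta\ge1$. $\square$

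## B MISSING PROOFS FOR SECTION 3.3

Only ARG requires an addition to Lemma A.1, because its nominal sizes grow over time.

**Lemma B.1** (Growing Nominal Sizes). *Lemma A.1 also holds if short jobs have $w_j=\alpha_{r_j}$ and long jobs have $w_j=\beta_{r_j}$, where $0<\alpha_t\le\beta_t$ and both are non-decreasing in $t$.*

*Proof.* If $J_j$ is long, let $(a,C_j)$ be the longest busy interval ending at $C_j$. If $J_j$ is short, take the longest such interval in which only short jobs run. Define $J_i$ and $J_k$ as before.

Inequality (1) needs only $w_k\le w_j$. If $r_k\le r_j$, this follows from monotonicity, since $J_k$ is short or $J_j$ is long. If $r_k>r_j$, then at a time $t<C_j$ when $J_k$ runs,
$$0<\frac{t-r_j}{w_j}\le\frac{t-r_k}{w_k}<\frac{t-r_j}{w_k},$$
so $w_k<w_j$.

As before, $r_i<a$ forces $J_j$ to be short and the job $J_h$ running just before $a$ to be long. This proves the claim for long jobs. In the remaining case, $J_i$ and $J_k$ are short and $r_i\le r_k$, so $w_i\le w_k$. Then (2) holds with its equality replaced by $\le$. $\square$

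*Proof for Theorem 3.5.* In each case we find a valid $F$ and bound the two ratios in (3).

**ARG.** We have $p_j\le w_j$, so Lemma B.1 applies with $F=\eta\, S^*$. It yields (3) with $\alpha_{r_j},\beta_{r_j}$ in place of $\alpha,\beta$. A long job has $\alpha_{r_j}<p_j\le p_{\max,r_j}$, so $\beta_{r_j}=p_{\max,r_j}$ and $\beta_{r_j}/\alpha_{r_j}\le\mu\sqrt{\lambda\eta P}$. Every job has $\alpha_{r_j}/p^*_{\min}\le\sqrt{\lambda\eta P}/\mu$.

**PRG.** Short jobs have $p_j^*\le\eta\,\alpha$, and long jobs have $p_j^*\le p^*_{\max}\le\varphi\,\beta$. So Lemma A.1 applies with $F=\max\{\eta,\varphi\}\cdot S^*$. Here $\beta/\alpha\le\mu\sqrt{\lambda\varphi P}$ and $\alpha/p^*_{\min}\le\sqrt{\lambda\varphi P}/\mu$.

**$\mathsf{RG}^x$.** Lemma A.1 applies with $F=\eta\, S^*$. Here $\beta/\alpha\le\mu\,\eta^{2x}P^x\le\mu\,\eta^{2x}P^{1-x}$ and $\alpha/p^*_{\min}\le\eta\, P^{1-x}/\mu$.

In all three cases, (3) gives the stated ratio for long jobs. The bound for short jobs is no larger, because $2/\mu\le\mu$ and $\eta\ge1$. $\square$

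## C MISSING PROOFS FOR SECTION 4

*Proof for Theorem 4.1.* The upper bound is Theorem 3.3. For the lower bound, put $\alpha=\sqrt P/\mu$, $\beta=\eta P$, and $q=\eta\,\alpha$. Choose integers $m\ge1$ and $N>m\eta\beta/q$, and release the following jobs.

- A stream of jobs with size $q$ and prediction $\alpha$. Of these, $m+1$ arrive at time $0$, and one arrives at each of the times $q,2q,\dots,Nq$.
- A job $J_v$ at time $mq$, with prediction $(1+\frac1m)\alpha$ and size $p_v^*=(1+\frac1m)\alpha/\eta$.
- A job with size $1$ and prediction $1/\eta$, and a job with size $P$ and prediction $\eta P$. These arrive late enough, and far enough apart, that each runs alone.

Since $\alpha\ge\eta$ and $P\ge2\alpha^2$, all sizes lie in $[1,P]$ and all predictions lie in $[1/\eta,\eta P]$. The instance therefore has error $\eta$ and size ratio $P$, and RG uses the stated $\alpha$ and $\beta$. The stream jobs are short and $J_v$ is long.

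Offline, run $J_v$ on release and serve the stream in order of release. Each stream job has response time at most $(m+1)q+p_v^*\le(m+3)q$. This schedule has max-stretch at most $m+3$.

Until $J_v$ first runs, RG also serves the stream in order of release, starting the job released at $\ell q$ (for $\ell\ge1$) at time $(m+\ell)q$. So at every time in $[mq,(m+N)q]$ up to the start of $J_v$, some active stream job has age at least $mq$, and hence relaxed-stretch at least $m\eta$. Job $J_v$ needs $m\eta\beta<Nq$ time units to reach that relaxed-stretch, so it waits at least that long. Thus
$$S_v\ge\frac{m\eta\beta}{p_v^*}=\frac{m^2}{m+1}\cdot\mu\,\eta^3\sqrt P.$$
Dividing by $m+3$ and letting $m\to\infty$ proves the lower bound. $\square$
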